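# Fast Rates for Unbounded Losses under a Single Condition: From Prior Mass to Chaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grünwald and Mehta bound the excess risk for heavy-tailed losses under two hypotheses, pseudoprobability convexity (PPC) and a witness condition. Their bound holds in expectation and is optimized by a posterior whose learning rate depends on the unknown distribution. We replace both hypotheses by one, the *tilt condition*, which follows from PPC and witness and also from the Bernstein condition. Under it, one proper estimator, given only a prior and a confidence level $\delta$, attains the corresponding rate with probability $1-\delta$. The cost is an additive $\log(1/\delta)+\log\log n$ in the complexity. The bound permits unbounded risks and combines prior mass with local Rademacher averages, which extends the chaining rates for bounded losses to heavy tails. We prove that the tilt condition is necessary in a local minimax sense, for every family of excess loss distributions. Neither empirical risk minimization nor generalized Bayes, at any learning rate, satisfies our bound.

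**Keywords:** fast rates, heavy tails, PAC-Bayes, local Rademacher complexity, trimmed mean.

## 1 Introduction

For bounded losses, the usual conditions for fast learning are essentially equivalent (van Erven et al., 2015). For unbounded losses they separate. Grünwald and Mehta (2020), henceforth GM, recover fast rates by controlling the lower tail of the excess loss with the PPC condition and its upper tail with a witness condition. We strengthen their main excess risk bounds in three respects.

**1. Easiness conditions.** The Bernstein condition gives fast rates in expectation (Audibert, 2009) in problems where GM's bound is slower. GM ask for a weaker condition that covers both. We give one and show that it characterizes the locally attainable rates. It requires no moment beyond the first.

**2. Confidence and learning rate.** Under PPC, GM's bounds hold in expectation or with a factor $1/\delta$, and generalized Bayes needs a well-chosen learning rate. Our estimator pays $\log(1/\delta)$ and knows none of the parameters of the condition.

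**3. Priors and empirical processes.** Grünwald and Mehta (2019) unify prior-based and Rademacher complexities for bounded losses. GM pose the heavy-tailed case as an open problem. Our main theorem contains both complexities.

### 1.1 Overview and Main Ideas

**Section 3: Tilts and trimming.** A tilt is a small reweighting of the data distribution that at most doubles any probability. With high probability, a trimmed mean underestimates an expectation by no more than a tilt can lower it.

**Section 4: The condition and the risk bound.** The tilt condition asks that every tilt preserve a fraction of each excess risk, up to a slack. Theorem 6 is our main result. Corollary 9 specializes it to GM's hypotheses.

**Section 5: Necessity.** The smallest admissible slack determines the local minimax excess risk (Theorem 11). Proposition 12 shows that empirical risk minimization (ERM) and generalized Bayes fall short of Theorem 6 by a power of $n$.

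**What is left out.** Our estimator depends on $\delta$ and is not computationally efficient. Its constants are large, and their dependence on the witness constant is worse than in GM. Like GM, we do not remove the $\log n$ factor incurred by parametric priors.

Section 6 discusses earlier work. The longer proofs are in the appendices.

## 2 Setting, Preliminaries, Standing Assumptions

Let $Z,Z_1,\dots,Z_n$ be i.i.d. with law $P$, where $n\ge3$. A predictor $f\in\mathcal F$ has a real-valued loss $\ell_f(Z)$. We fix an optimal $f^*\in\mathcal F$ and put
$$L_f=\ell_f-\ell_{f^*},\qquad R_f=\mathbf E L_f\ge0 .$$
Each $L_f$ is assumed integrable, and all maps are assumed jointly measurable. We write $[x]_B$ for $x$ clipped to $[-B,B]$. Constants $C$ are universal, apart from dependence shown in subscripts.

**Earlier conditions.** The *$\eta$-PPC condition up to $\epsilon$* is
$$\mathbf E\log \mathbf E_{f\sim Q}\,e^{-\eta L_f}\le\eta\epsilon\qquad\text{for every distribution $Q$ on $\mathcal F$.}\tag{1}$$
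The *$v$-PPC condition* requires (1) with $\eta=v(\epsilon)$ for each $\epsilon$. It follows from the $v$-central condition (van Erven et al., 2015).

The *$(u,c)$-witness condition*, with $u>0$ and $c\in(0,1]$, is
$$\mathbf E[L_f\mathbf 1\{L_f\le u\}]\ge cR_f\qquad\text{for all }f.\tag{2}$$
It forces $R_f\le u/c$. Its *unbounded-risk version* has threshold $u\max(1,R_f)$, with $u\ge1$. The *Bernstein condition* is $\mathbf EL_f^2\le\nu R_f^\beta$ for all $f$.

**The bound to be improved.** An algorithm with prior $\Pi_0$ and output distribution $\Pi_n$ has information complexity
$$\mathrm{IC}_{n,\eta}=\mathbf E_{f\sim\Pi_n}\frac1n\sum_{i=1}^nL_f(Z_i)+\frac{\mathrm{KL}(\Pi_n\|\Pi_0)}{\eta n}.$$
Under $v$-PPC and (2), GM's Theorem 29 states that, for $0<\eta<v(\epsilon)/2$,
$$\mathbf E\,\mathbf E_{f\sim\Pi_n}R_f\ \le\ \mathsf B:=\frac{2\eta u+1}{c\,(1-2\eta/v(\epsilon))}\,\big(\mathbf E\,\mathrm{IC}_{n,\eta}+\epsilon\big).\tag{3}$$
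Their Theorem 31 treats unbounded risks, with a factor $1/\delta$ under PPC.

**Trimmed means and winners.** On a sample of size $m>2k$, let $T_k(X)$ be the average of the values $X(Z_i)$ after deleting the $k$ smallest and the $k$ largest. Then $T_k(aX+b)=aT_k(X)+b$ for all real $a,b$. A *$k$-winner* of a countable set $\mathcal G\subseteq\mathcal F$ minimizes
$$\Delta(f)=\sup_{g\in\mathcal G}T_k(\ell_f-\ell_g)$$
over $\mathcal G$. Oliveira and Resende (2023) use this rule for least squares. We assume that the minimum is attained. If it is only attained up to $\zeta$, Theorem 6 holds for $r\ge\zeta$ with the same proof and a larger constant.

## 3 Tilts, Trimmed Risk, and a PAC-Bayesian Inequality

**Definition 1 (Tilt).** For $t>0$, a *$t$-tilt* is a function $h$ of $Z$ with $|h|\le1$, $\mathbf Eh=0$ and $\mathbf Eh^2\le t$. Let $P_h$ have density $1+h$ with respect to $P$. For integrable $X$, put
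$$\|X\|_t=\sup\{\mathbf E[hX]:h\text{ is a $t$-tilt}\}.$$

This is a seminorm that vanishes on constants and is nondecreasing in $t$. Replacing $h$ by $\mathbf E[h\mid X]$ shows that it depends only on the law of $X$.

**Lemma 2.** *Let $X$ be integrable, let the sample have size $m$, and let $1\le k\le m/16$. With probability at least $1-2e^{-k/35}$,*
$$T_k(X)\ge\mathbf EX-\|X\|_{6k/m}.$$

The coefficient one in front of the seminorm matters. Under (2), a fraction $1-c$ of the excess risk may sit on events too rare to observe. For small $c$, a larger coefficient would make the bound useless.

In our analysis Lemma 2 takes the place of the annealed inequality of Zhang (2006). Like that inequality, it yields a bound for arbitrary algorithms with no easiness condition.

**Corollary 3.** *Let $\Pi_n$ have density $\pi_n$ with respect to $\Pi_0$, and draw $f\sim\Pi_n$. With probability at least $1-\delta$ over the sample and the draw,*
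$$R_f-\|L_f\|_{6k/n}\le T_k(L_f)$$
*for all positive integers $k$ with $70\log(140\pi_n(f)/\delta)\le k\le n/16$.*

**Proof.** We change measure as in pointwise PAC-Bayesian bounds (Blanchard and Fleuret, 2007). By Lemma 2, the probability that the inequality fails at $k$ while $\pi_n(f)\le\delta e^{k/70}/140$ is at most $\delta e^{-k/70}/70$. Sum over $k\ge1$. ∎

## 4 The Tilt Condition

### 4.1 Definitions and Main Result

**Definition 4 (Tilt condition).** For $c\in(0,1]$, the *tilt modulus* is
$$\omega_c(t)=\sup_{f\in\mathcal F}\big\{\|L_f\|_t-(1-c)R_f\big\}\ \ge0 .$$
The *tilt condition* holds at $(c,t,r)$ if $\omega_c(t)\le r$. Equivalently,
$$\mathbf E_{P_h}L_f\ge cR_f-r\qquad\text{for every $f$ and every $t$-tilt $h$.}$$

To combine the two notions of complexity, we put the prior on submodels. Let $(\mathcal F_\theta)_{\theta\in\Theta}$ be nonempty countable subsets of $\mathcal F$, and let $\Pi_0$ be a prior on $\Theta$. Singleton submodels give an ordinary prior on $\mathcal F$.

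**The estimator.** Fix $\delta\in(0,1)$ and put
$$m=\lfloor n/3\rfloor,\qquad \Lambda=\log\frac{16\log_2n}{\delta},\qquad k_0=\lceil35\Lambda\rceil .$$
If $k_0>m/16$, return any predictor. Otherwise form three disjoint samples of size $m$, and independently draw $\theta_1,\theta_2,\dots$ from $\Pi_0$. Let $k$ range over the powers of two in $[1,m/16]$.

1. For each $k$ and each $i\le N_k:=\lceil e^{k/70}\rceil$, let $f_{k,i}$ be a $k$-winner of $\mathcal F_{\theta_i}$ on the first sample.
2. For each $k$, let $f_k$ be a $k$-winner of $\{f_{k,i}:i\le N_k\}$ on the second sample.
3. Return a $k_0$-winner $\hat f$ of the set of all $f_k$ on the third sample.

**Definition 5 (Simple submodel).** With independent random signs $\sigma_i$, put
$$\mathrm{Rad}(\mathcal G,g,r,B)=\mathbf E\sup_{f\in\mathcal G}\frac1m\sum_{i=1}^m\sigma_i\left[\frac{\ell_f(Z_i)-\ell_g(Z_i)}{R_f+r}\right]_B .$$
Let $\kappa=10^{-5}$. Given $c$, call $\mathcal G$ *$(r,K)$-simple* if some $g\in\mathcal G$ satisfies
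$$R_g\le r\qquad\text{and}\qquad\mathrm{Rad}(\mathcal G,g,r,m/K)\le\kappa c .$$

By contraction, $\mathrm{Rad}$ is nondecreasing in $B$. It is therefore at most its unclipped version, which is a local Rademacher average in ratio form. For a singleton it is zero.

**Theorem 6 (Excess risk bound).** *There is a universal constant $C_0$ with the following property. Let $c\in(0,1]$, $r>0$ and $K\ge1$, and suppose that*
$$t:=\frac{C_0(K+\Lambda)}{c^3n}\le1,\qquad \omega_c(t)\le r,\qquad \Pi_0\{\theta:\mathcal F_\theta\text{ is $(r,K)$-simple}\}\ge e^{-K}.$$
*Then, with probability at least $1-\delta$ over the sample and the prior draws,*
$$R_{\hat f}\le340\,r/c^3 .$$

The estimator does not use $c$, $r$ or $K$, so these may be optimized for the true $P$. Averaging a prior on singletons with a prior on larger submodels adds only $\log2$ to $K$. One estimator thus achieves the better of the two resulting bounds.

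**Corollary 7 (PAC-Bayesian form).** *Let $\Pi_0$ be a prior on $\mathcal F$ and $\rho$ any fixed distribution on $\mathcal F$. If $t=2C_0(\mathrm{KL}(\rho\|\Pi_0)+\Lambda)/(c^3n)\le1$, then with probability at least $1-\delta$,*
$$R_{\hat f}\le\frac{680}{c^3}\big(\mathbf E_{f\sim\rho}R_f+\omega_c(t)\big).$$

**Proof.** The set $S=\{f:R_f\le2\mathbf E_\rho R\}$ has $\rho(S)\ge1/2$. Data processing gives $\mathrm{KL}(\rho\|\Pi_0)\ge\frac12\log(1/\Pi_0(S))-\log2$. Apply Theorem 6 with $K=2\mathrm{KL}(\rho\|\Pi_0)+2$, using $\Lambda\ge2$, and let $r$ decrease to $2\mathbf E_\rho R+\omega_c(t)$. ∎

### 4.2 Situations in which the Tilt Condition Holds

**Proposition 8.**

*(a) If $\mathbf E|L_f-R_f|^p\le\nu R_f^\beta$ for all $f$, where $1<p\le2$ and $0\le\beta<p$, then*
$$\omega_{1/2}(t)\le(2^p\nu t^{p-1})^{1/(p-\beta)} .$$
*The case $p=2$ covers the Bernstein condition.*

*(b) Conditions (1) and (2) imply*
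$$\omega_{c/2}(t)\le\frac32\epsilon+\Big(\frac u2+\frac3\eta\Big)t .$$
*With the unbounded-risk version of (2), the same bound holds for $\omega_{c/4}(t)$ when $t\le c/(2u)$.*

*(c) If $c\,\mathbf E\,\mathbf E_{f\sim\Pi_1}R_f\le\mathbf E\,\mathrm{IC}_{1,\eta}+\epsilon$ for all priors and algorithms, then $\omega_c(t)\le2\epsilon+2t/\eta$.*

By part (c), every hypothesis that yields an inequality of the form (3) for all algorithms and sample sizes implies the tilt condition. Part (b) gives the direct comparison with GM.

**Corollary 9 (Improvement under GM's hypotheses).** *Assume $v$-PPC and (2), and let $\Pi_0$ be a prior on $\mathcal F$. For every $\epsilon$ with $v(\epsilon)>0$ and every fixed $\rho$, with probability at least $1-\delta$,*
$$R_{\hat f}\le C_c\left\{\mathbf E_{f\sim\rho}R_f+\epsilon+\Big(u+\frac1{v(\epsilon)}\Big)\frac{\mathrm{KL}(\rho\|\Pi_0)+\Lambda}{n}\right\}.\tag{4}$$
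*In particular, let $\mathsf B$ be the bound (3) for any admissible $\eta$ and any algorithm with prior $\Pi_0$. With probability at least $1-\delta$,*
$$R_{\hat f}\le C_c\left\{\mathsf B+\epsilon+\Big(u+\frac1{v(\epsilon)}\Big)\frac\Lambda n\right\}.\tag{5}$$
*Under the unbounded-risk version of (2), the bound (4) holds whenever $n\ge C_c\,u\,(\mathrm{KL}(\rho\|\Pi_0)+\Lambda)$.*

So $\hat f$ competes, at exponential confidence, with GM's bound for the best algorithm and the best learning rate.

### 4.3 Bounds for Large Models

**Proposition 10.** *Let $t\le1$ be as in Theorem 6, let $\omega_c(t)\le r$, and let the countable set $\mathcal G$ contain some $g$ with $R_g\le r$. Then $\mathcal G$ is $(r,K)$-simple in each of the following cases.*

*(a) The class $\{\lambda(\ell_f-\ell_g):f\in\mathcal G,\lambda>0\}$ has pseudo-dimension at most $d$, where $d\ge1$, and $K\ge C_c\,d\log(en)$.*

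*(b) There are $A>0$, $\alpha\in(0,1)$ and a function $F>0$ with $\mathbf EF^2\le1$ such that, for all finitely supported distributions $Q$ and all $x>0$, the covering numbers satisfy*
$$\log\mathcal N\big(\{\ell_f:f\in\mathcal G\},L_2(Q),x\|F\|_{L_2(Q)}\big)\le Ax^{-2\alpha},\tag{6}$$
*and $K\ge C_{c,\alpha}\{(A(nr^2)^{-\alpha})^{1/(1-\alpha)}+\log(en)\}$.*

**Example 1 (Chaining with heavy tails).** Suppose that $\omega_c(t)=O(t^{1/(2-\beta)})$ as $t\to0$, with $\beta\in[0,1]$. By Proposition 8, this holds under the Bernstein condition. It also holds under $v$-PPC with $v(\epsilon)\asymp\epsilon^{1-\beta}$ and either witness condition.

Use a single submodel that satisfies (6) and has $\inf_{f\in\mathcal G}R_f=0$. Put
$$r_0=n^{-1/(2-\beta+\alpha\beta)}+\Big(\frac{\log(n/\delta)}n\Big)^{1/(2-\beta)} .$$
Then $(nr_0^2)^{-\alpha/(1-\alpha)}\le nr_0^{2-\beta}$. We may therefore take $K$ of order $nr_0^{2-\beta}$ and $r$ a sufficiently large multiple of $r_0$. Once $r_0$ is small enough, Theorem 6 gives $R_{\hat f}=O(r_0)$ with probability $1-\delta$.

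This is the rate of Grünwald and Mehta (2019) for bounded losses. Discretizing as in GM's Examples 10 and 11 gives the slower rate $n^{-1/(2-\beta+2\alpha)}$.

**Example 2 (Heavy-tailed regression).** Take squared loss, with $|f|\le1$ and $\mathbf E[Y^2\mid X]\le\sigma^2$. Suppose that $f^*$ remains optimal in the convex hull of $\mathcal F$, so that $\mathbf E(f-f^*)^2\le R_f$. Since $L_f=(f-f^*)(f+f^*-2Y)$, we get $\mathbf EL_f^2\le4(1+\sigma)^2R_f$. Hence $\omega_{1/2}(t)=O(t)$.

With polynomial sup-norm covering numbers, a uniform prior on a $1/n$-net gives $R_{\hat f}=O(\log(n/\delta)/n)$. GM's Example 11 obtains $\tilde O(n^{-s/(s+2)})$ in expectation when $Y$ has $s$ moments.

The variance may also be infinite. If $Y-f^*(X)$ is conditionally centered with bounded conditional $p$th moment, $1<p<2$, then Proposition 8(a) applies with $\beta=p/2$. It gives $\omega_{1/2}(t)=O(t^{2(p-1)/p})$.

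## 5 Necessity of the Condition and of a New Estimator

Any single problem is solved by the constant estimator $f^*$, so a claim of necessity must refer to nearby problems. A *$(c,t)$-perturbation* replaces $P$ by $P_h$ for a $t$-tilt $h$, and replaces each loss $\ell_f$ by $\ell_f-cR_f$. Here $R_f$ is computed under $P$. The change of loss, taken alone, keeps $f^*$ optimal and multiplies every excess risk by $1-c$.

Let $\mathcal D$ be any family of laws on $\mathbb R$ with finite nonnegative means, containing the point mass at zero. Define $\omega_c^{\mathcal D}$ by taking the supremum in Definition 4 over $\mathcal D$. A *$\mathcal D$-problem* is a problem in which each $L_f$ has its law in $\mathcal D$.

Consider all $(c,t)$-perturbations of all $\mathcal D$-problems with at most $M$ predictors. Let $\mathsf R$ be the infimum of those $r$ for which some randomized proper algorithm has excess risk at most $r$, with probability at least $1-\delta$, in each of them. The algorithm sees the perturbed loss and sample, and excess risk is measured in the perturbed problem.

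**Theorem 11 (Local minimax risk).** *Let $M\ge2$, $\delta<1/16$, $c\in(0,1/2]$ and $n\ge1200\log(M/\delta)$. For $t=\log(M/\delta)/(12n)$,*
$$\omega_c^{\mathcal D}(t)\ \le\ \mathsf R\ \le\ \frac9c\,\omega_{2c}^{\mathcal D}(6000\,t).$$
*The upper bound is achieved without knowledge of $\mathcal D$ or $c$.*

Consequently, for any exponent $\gamma>0$, the rate $(\log(M/\delta)/n)^\gamma$ is locally attainable for some $c>0$ if and only if $\omega_c^{\mathcal D}(t)=O(t^\gamma)$ for some $c>0$.

GM also ask whether ERM and generalized Bayes attain the fast rate in the Bernstein setting of Example 2. They do not do so uniformly over finite models. The mechanism, one large response fitted on a small set, is known for least squares (Han and Wellner, 2019).

**Proposition 12.** *Let $s\ge2$ and $n\ge2^s$. There is a well-specified problem as in Example 2, with $\mathbf E[|Y|^s\mid X]=1$ and $|\mathcal F|\le4n$, with the following property. With probability at least $1/(4e)$, ERM and all generalized Bayes posteriors with uniform prior, simultaneously for all $\eta>0$, have (posterior mean) excess risk at least $n^{-(1-1/s)}/6$.*

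On these problems Corollary 7 gives $O(\log(n/\delta)/n)$.

## 6 Discussion & Open Questions

**Easiness conditions.** Grünwald, Pérez-Ortiz and Mhammedi (2023) relate the central and Bernstein conditions for unbounded losses, assuming an exponential lower tail. Dinh et al. (2016) obtain rates for ERM that approach $1/n$ as an envelope gains moments. For general heavy-tailed losses, the closest high-confidence result we know is that of Mathieu and Minsker (2019). Their two-step estimator attains fast rates under a Bernstein condition and uniformly bounded fourth moments, with tuning parameters. Theorem 6 needs none of these.

**Sources of the method.** Minimizing the largest robust estimate of a loss difference is an established idea (Audibert and Catoni, 2011; Baraud, Birgé and Sart, 2017; Lecué and Lerasle, 2020). The counting argument that links trimming to clipping follows Lugosi and Mendelson (2021) and Oliveira and Resende (2023). Sampling candidates from a prior is a random coding device, and our last step is hold-out selection.

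Dang et al. (2023) use alternatives with density ratio at most two to characterize, up to constant factors, the error of estimating a single mean. Our seminorm is a close relative of their error function. Lemma 13 is the usual duality for divergence balls (Ben-Tal et al., 2013), and lower bounds through a modulus go back to Donoho and Liu (1991). What we add is the tilt condition, its derivation from PPC and witness, the coefficient-one inequality of Lemma 2, and the resulting upper and lower bounds.

**Open questions.** We do not know whether the $\log\log n$ in $\Lambda$ can be removed. For squared loss on convex classes, under further assumptions, Bartl and Mendelson (2025) replace Rademacher averages by Gaussian ones. Theorem 6 does not subsume their result, and an analogue under the tilt condition remains open.

## Appendix A: Proofs for Section 3

For $b\ge0$, let $H_b(x)=\max_{|y|\le1}(xy-by^2/2)$. It equals $x^2/(2b)$ for $|x|<b$ and $|x|-b/2$ otherwise, and it is nonincreasing in $b$.

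**Lemma 13.** *For integrable $X$ and $t>0$,*
$$\|X\|_t=\min_{a\in\mathbb R,\ b\ge0}\{\mathbf EH_b(X-a)+bt/2\}.$$

**Proof.** Every $t$-tilt satisfies $\mathbf E[hX]=\mathbf E[h(X-a)]\le\mathbf EH_b(X-a)+bt/2$.

Conversely, put
$$G(s,t')=\sup\{\mathbf E[hX]:|h|\le1,\ \mathbf Eh=s,\ \mathbf Eh^2\le t'\}.$$
On the convex set $\{|s|\le1,\ s^2\le t'\}$, this function is finite, concave and nondecreasing in $t'$. At the interior point $(0,t)$ it has a supergradient $(a,b/2)$ with $b\ge0$. Thus every $h$ with $|h|\le1$ satisfies
$$\mathbf E[h(X-a)-bh^2/2]+bt/2\le\|X\|_t .$$
Maximize over $h$ pointwise. ∎

**Proof of Lemma 2.** Fix $a\in\mathbb R$ and $b>0$. Put $Y=(X-a)/b$ and
$$V=[Y]_1,\qquad U=(-Y-1)_+,\qquad w=1+\frac{2m\,\mathbf EU}k,\qquad W=\min(U/w,1).$$
Then $Y\ge V-U$ and $Y-H_1(Y)=V-V^2/2-2U$.

By Bernstein's inequality, the bounds
$$\sum_iV_i\ge m\,\mathbf EV-\frac{k+m\,\mathbf EV^2}2,\qquad \sum_iW_i\le m\,\mathbf EW+\frac{k+m\,\mathbf EW}4$$
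fail with probabilities at most $e^{-3k/32}$ and $e^{-3k/104}$. Both are at most $e^{-k/35}$. Assume that both bounds hold, and let $I$ be the set of indices retained by trimming.

Since $m\,\mathbf EW\le m\,\mathbf EU/w\le k/2$, we have $\sum_iW_i<k$. Fewer than $k$ indices therefore have $U_i\ge w$. They carry the smallest values $Y_i$, so all are deleted. Hence
$$\sum_{i\in I}U_i\le w\sum_iW_i\le\frac54m\,\mathbf EU+\frac{wk}4=\frac74m\,\mathbf EU+\frac k4 .$$
As $|I|\ge7m/8$, the average of $U_i$ over $I$ is at most $2\mathbf EU+2k/(7m)$.

Let $\bar V_I$ be the average of $V_i$ over $I$. The $k$ smallest $V_i$ are at most $\bar V_I$, and the $k$ largest are at most $\bar V_I+2$. Thus $\bar V_I\ge m^{-1}\sum_iV_i-2k/m$. Combining the estimates,
$$T_k(Y)\ge\mathbf E[V-V^2/2-2U]-3k/m=\mathbf EY-\mathbf EH_1(Y)-3k/m .$$
With $t=6k/m$, this reads $T_k(X)\ge\mathbf EX-\{\mathbf EH_b(X-a)+bt/2\}$.

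By Lemma 13 and $H_b\le H_0$, there is a sequence of pairs with $b>0$ along which the braces decrease to $\|X\|_t$. The events on which the last inequality fails then increase, and each has probability at most $2e^{-k/35}$. So does their union. ∎

## Appendix B: Proofs for Section 4

We use symmetrization, Dudley's entropy bound, and the following two facts (Boucheron, Lugosi and Massart, 2013, Chapters 11–13).

*Contraction.* Applying a 1-Lipschitz map to the values of a class does not increase its expected Rademacher supremum, taken without absolute values.

*Bousquet's inequality.* Let $S$ be the supremum of the sample averages over a countable class of centered functions, bounded by $J$ and with variances at most $\varsigma^2$. With probability at least $1-e^{-x}$,
$$S\le2\mathbf ES+\varsigma\sqrt{2x/m}+4Jx/(3m).\tag{7}$$

### B.1 Winners

The triangle inequality for the seminorm gives
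$$\mathbf E[\ell_f-\ell_g]-\|\ell_f-\ell_g\|_t\ge cR_f-2R_g-2\omega_c(t).\tag{8}$$

**Lemma 14.** *(a) Suppose that $g\in\mathcal G$, $a>0$, and $T_k(\ell_f-\ell_g)\ge aR_f-b$ for all $f\in\mathcal G$. Then every $k$-winner has excess risk at most $2b/a$.*

*(b) If $\mathcal G$ is finite and $1\le k\le m/16$, then with probability at least $1-2|\mathcal G|e^{-k/35}$ every $k$-winner has excess risk at most*
$$\frac4c\Big(\min_{g\in\mathcal G}R_g+\omega_c(6k/m)\Big).$$

**Proof.** Since $T_k$ is odd and $R_f\ge0$, the hypothesis of (a) gives $\Delta(g)\le b$. A winner $f$ then satisfies $aR_f-b\le\Delta(f)\le\Delta(g)\le b$. For (b), fix the best $g\in\mathcal G$, apply Lemma 2 to each $\ell_f-\ell_g$, and use (8) and part (a). ∎

### B.2 A Uniform Version of Lemma 2

Suppose that $t\le1$, $|\mathbf EX|\le1$ and $\|X\|_t\le3$. Put $D=7/t$. We claim that
$$\mathbf E(X-D)_+\le\|X\|_t,\qquad \mathbf E[X]_B^2\le17B\quad\text{for all }B\ge D.\tag{9}$$

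Take the optimal pair $(a,b)$ in Lemma 13. Then $b\le6/t$. Choosing $y=\pm\sqrt t$ in the definition of $H_b$ gives $\sqrt t\,|\mathbf EX-a|\le3$, so $|a|\le4/\sqrt t$. Thus $D\ge|a|+b/2$ and $(X-D)_+\le H_b(X-a)$, which proves the first claim. For $B\ge D\ge b$ we have $[x]_B^2\le2BH_B(x)\le2BH_b(x)$. Therefore
$$\mathbf E[X]_B^2\le2a^2+2\mathbf E[X-a]_B^2\le32/t+12B\le17B .$$

**Lemma 15.** *Let $t,\gamma\in(0,1]$, $1\le k\le\kappa\gamma tm$ and $B=35m/k$. Let $\mathcal X$ be a countable class whose members satisfy $|\mathbf EX|\le1$ and $\|X\|_t\le3$. Suppose that*
$$\mathbf E\sup_{X\in\mathcal X}\frac1m\sum_i\sigma_i[X(Z_i)]_B\le2\kappa\gamma .$$
*Then, with probability at least $1-2e^{-\kappa\gamma^2k}$,*
$$T_k(X)\ge\mathbf EX-\|X\|_t-\gamma\qquad\text{for all }X\in\mathcal X .$$

**Proof.** Note that $B/2\ge D$. Define
$$\chi(x)=\min\{(-x-B/2)_+,\,B/2\},\qquad \xi(x)=\max\{-B,\min(x,D)\}.$$
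Both $\chi$ and $-\xi$ are 1-Lipschitz functions of $[x]_B$ that vanish at zero. By (9), their compositions with $X\in\mathcal X$ are bounded by $B$ and have second moments at most $17B$.

For either class of compositions, symmetrization and contraction bound the expected supremum of the centered averages by $4\kappa\gamma$. Apply (7) with $J=2B$ and $x=\kappa\gamma^2k$. With the stated probability, both suprema are at most
$$8\kappa\gamma+\sqrt{1190\kappa}\,\gamma+94\kappa\gamma^2\le\gamma/4 .$$

On this event fix $X\in\mathcal X$. By (9) at level $B/2$, we have $\mathbf E\chi(X)\le(B/2)P(X<-B/2)\le17$. Hence
$$\#\{i:X(Z_i)\le-B\}\le\frac{2m}B\Big(17+\frac\gamma4\Big)<k .$$
All these observations are deleted, so $X\ge\xi(X)$ on the retained ones. Each deleted value of $\xi(X)$ is at most $D$. Moreover, (9) gives $\mathbf E\xi(X)\ge\mu:=\mathbf EX-\|X\|_t$. Therefore
$$\frac{m-2k}m\,T_k(X)\ge\mu-\frac\gamma4-\frac{2kD}m\ge\mu-\frac\gamma2 .$$
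Since $\mu-\gamma/2\ge-5$, dividing by $(m-2k)/m$ lowers the right side by at most $10k/(m-2k)\le\gamma/2$. ∎

### B.3 Proof of Theorem 6

Take $C_0=80/\kappa^2$. Let $k$ be the smallest power of two that is at least $4(K+\Lambda)/(\kappa c^2)$. Since $m\ge n/5$,
$$k_0\le k\le\frac{8(K+\Lambda)}{\kappa c^2}\le\frac{\kappa c\,tm}2 .$$
In particular $k\le m/16$, $6k/m\le t$ and $35m/k\le m/K$.

*Prior draws.* The probability that none of $\mathcal F_{\theta_1},\dots,\mathcal F_{\theta_{N_k}}$ is simple is at most $\exp(-e^{k/70-K})\le e^{-\Lambda}$. Condition on the draws. Let $\mathcal F_{\theta_i}$ be the first simple submodel, with $g$ as in Definition 5.

*First sample.* For $f\in\mathcal F_{\theta_i}$ put $X_f=(\ell_f-\ell_g)/(R_f+r)$. Then
$$|\mathbf EX_f|\le1,\qquad \|X_f\|_t\le\frac{R_f+R_g+2r}{R_f+r}\le3 .$$
Since $\mathrm{Rad}$ is nondecreasing in $B$, Lemma 15 applies with $\gamma=c/2$. Together with (8) it shows that, except with probability $2e^{-\Lambda}$, all such $f$ satisfy
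$$T_k(\ell_f-\ell_g)\ge cR_f-4r-\frac c2(R_f+r)\ge\frac c2R_f-5r .$$
By Lemma 14(a), $R_{f_{k,i}}\le20r/c$.

*Second sample.* Condition also on the first sample. Lemma 14(b) gives $R_{f_k}\le84r/c^2$, except with probability $2N_ke^{-k/35}\le4e^{-\Lambda}$.

*Third sample.* Condition also on the second sample. There are at most $\log_2n$ candidates. Lemma 14(b) gives $R_{\hat f}\le340r/c^3$, except with probability $2e^{-\Lambda}\log_2n=\delta/8$.

The failure probabilities add up to at most $7e^{-\Lambda}+\delta/8<\delta$. ∎

### B.4 Proof of Proposition 8

Fix $f$ and a $t$-tilt $h$, and write $L=L_f$ and $R=R_f$.

(a) The exponent conjugate to $p$ is at least $2$, and $|h|\le1$. With $z=(2^p\nu t^{p-1})^{1/(p-\beta)}$, Hölder's inequality gives
$$\mathbf E[hL]\le t^{1-1/p}(\nu R^\beta)^{1/p}=\tfrac12z^{1-\beta/p}R^{\beta/p}\le\tfrac12(z+R).$$

(b) We split the tilted density into a part controlled by PPC and a part controlled by the witness condition. Put
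$$q=(1+2h)_+\in[0,3],\qquad s=\min(1,2+2h)\in[0,1].$$
Then
$$1+h=\frac{q+s}2,\qquad(q-1)^2\le4h^2,\qquad1-s\le h^2 .$$

Let $\mathrm{kl}$ denote the binary KL divergence, which is at most the corresponding chi-square divergence. By Jensen's inequality,
$$\log\Big(\frac23+\frac13e^{-\eta L}\Big)\ge-\frac{\eta qL}3-\mathrm{kl}\Big(\frac q3\,\Big\|\,\frac13\Big)\ge-\frac{\eta qL}3-\frac{(q-1)^2}2 .$$
Apply (1) with weights $1/3$ on $f$ and $2/3$ on $f^*$. This gives $\mathbf E[qL]\ge-3\epsilon-6t/\eta$.

Next, $sL+(1-s)u\ge\min(L,u)\ge L\mathbf 1\{L\le u\}$. So (2) gives $\mathbf E[sL]\ge cR-ut$. Averaging the two bounds,
$$\mathbf E_{P_h}L\ge\frac c2R-\frac32\epsilon-\Big(\frac u2+\frac3\eta\Big)t .$$
In the unbounded-risk version the threshold is at most $u(1+R)$. This costs a further $utR/2\le cR/4$.

(c) For $f\ne f^*$, take the uniform prior on $\{f,f^*\}$, and let $\Pi_1$ give $f$ the mass $(1+h(Z_1))/2$. Its KL divergence from the prior is at most $h(Z_1)^2$. The hypothesis yields $cR/2\le\frac12\mathbf E_{P_h}L+t/\eta+\epsilon$. ∎

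### B.5 Proof of Corollary 9

When the value of $t$ in Corollary 7 is at most one, (4) follows from that corollary and Proposition 8(b). Otherwise the right side of (4) exceeds $u/c\ge\sup_fR_f$, provided $C_c$ is large enough. In the unbounded-risk case, the assumption on $n$ ensures $t\le c/(2u)$.

For (5), put $\bar\eta=v(\epsilon)$ and assume $\mathsf B<\infty$. Let $Q_j$ be the $\bar\eta$-generalized Bayes posterior after $j$ observations. The Donsker–Varadhan inequality and telescoping give
$$-n\bar\eta\,\mathrm{IC}_{n,\bar\eta}\le\log\mathbf E_{f\sim\Pi_0}e^{-\bar\eta\sum_iL_f(Z_i)}=\sum_{i=1}^n\log\mathbf E_{f\sim Q_{i-1}}e^{-\bar\eta L_f(Z_i)} .$$
Applying (1) conditionally to each term shows that $\mathbf E\,\mathrm{IC}_{n,\bar\eta}\ge-\epsilon$. Since $\eta<\bar\eta/2$, subtraction gives
$$\frac{\mathbf E\,\mathrm{KL}(\Pi_n\|\Pi_0)}{2\eta n}\le\mathbf E\,\mathrm{IC}_{n,\eta}+\epsilon .$$
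Take $\rho=\mathbf E\,\Pi_n$. By convexity of KL, $(u+1/\bar\eta)\mathrm{KL}(\rho\|\Pi_0)/n\le2\mathsf B$. By (3), $\mathbf E_\rho R\le\mathsf B$. Substitute both bounds in (4). ∎

### B.6 Proof of Proposition 10

Put $\bar\lambda=K/(mr)$ and
$$\psi_f=\left[\frac{K(\ell_f-\ell_g)}{m(R_f+r)}\right]_1,\qquad \Phi=\mathbf E\sup_f\sum_i\sigma_i\psi_f(Z_i)=K\,\mathrm{Rad}(\mathcal G,g,r,m/K).$$
As $m/K\ge7/t$, applying (9) to the functions $X_f$ of Section B.3 gives $m\,\mathbf E\psi_f^2\le17K$. Let $W^2=\max\{1,\sup_f\sum_i\psi_f(Z_i)^2\}$. Symmetrization and contraction give
$$\mathbf EW^2\le S:=18K+4\Phi .$$

Write $\mathcal N(x)$ for the covering number of $\{\psi_f\}$ in $L_2(P_m)$, where $P_m$ is the empirical measure and $x\le1$. A $[-1,1]$-valued class of pseudo-dimension at most $d$ has log covering numbers at most $Cd\log(e/x)$ (Haussler, 1995). Clipping does not increase pseudo-dimension, so this bounds $\log\mathcal N(x)$ in case (a).

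In case (b), first cover the losses at radius $x/(2\bar\lambda)$. For each centre $\ell$, the class $\{[\lambda(\ell-\ell_g)]_1:\lambda>0\}$ has pseudo-dimension at most one, and we cover it at radius $x/2$. In both cases,
$$\log\mathcal N(x)\le A\big(2\bar\lambda\|F\|_{L_2(P_m)}/x\big)^{2\alpha}+Cd\log(e/x),$$
with $A=0$ in case (a) and $d=1$ in case (b).

Apply Dudley's bound conditionally on the sample, integrating up to $W/\sqrt m$. Taking expectations with Hölder's inequality,
$$\Phi\le C_\alpha\Big(\sqrt A\,\bar\lambda^\alpha m^{\alpha/2}S^{(1-\alpha)/2}+\sqrt{dS\log(em)}\Big).$$
Since $S\ge K$, the right side is at most $C_\alpha\vartheta S$, where
$$\vartheta=\sqrt{A(mr^2)^{-\alpha}K^{\alpha-1}}+\sqrt{d\log(em)/K}.$$
The assumed lower bounds on $K$ make $C_\alpha\vartheta\le\kappa c/36$. Then $\Phi\le\kappa cK/2+\Phi/2$. As $\Phi\le m$ is finite, $\Phi\le\kappa cK$. ∎

## Appendix C: Proofs for Section 5

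### C.1 Proof of Theorem 11

For every $t$-tilt $h$ and event $E$, Cauchy–Schwarz gives
$$P_h^n(E)\le\sqrt{e^{nt}P^n(E)}.\tag{10}$$
This remains true if $E$ also depends on independent randomization.

*Upper bound.* Put $w=\omega_{2c}^{\mathcal D}(6000t)$ and $k=\lceil73\log(M/\delta)\rceil$. Then $k\le n/16$, $6k/n\le6000t$ and $2Me^{-k/35}\le\delta^2e^{-nt}$. Return a $k$-winner $\tilde f$ for the perturbed loss on the whole sample.

Write $L_f'=L_f-cR_f$ and $R_f'=(1-c)R_f$. Then
$$\|L_f'\|_{6000t}\le(1-2c)R_f+w\le(1-c)R_f'+w .$$
Under $P$, Lemma 14(b) gives $R'_{\tilde f}\le4w/c$, except with probability $\delta^2e^{-nt}$. By (10), the exceptional event has probability at most $\delta$ under $P_h$. The last display also gives $-w\le\mathbf E_{P_h}L_f'\le2R_f'+w$ for all $f$. The perturbed excess risk of $\tilde f$ is therefore at most $8w/c+2w\le9w/c$.

*Lower bound.* We may assume $\omega_c^{\mathcal D}(t)>0$. Take $L$ with law in $\mathcal D$ and mean $R$, and a $t$-tilt $h=h(L)$, such that
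$$\varepsilon:=\mathbf E[hL]-(1-c)R>0 .$$
It suffices to show that every algorithm has excess risk at least $\varepsilon$, with probability greater than $\delta$, in some perturbed problem.

If $M\le1/\delta$, use two predictors with losses $0$ and $L$. The perturbed loss $L-cR$ has mean $-\varepsilon$ under $P_{-h}$ and mean at least $\varepsilon$ under $P_h$. The Hellinger affinity of these two distributions is $\mathbf E\sqrt{1-h^2}\ge1-t$. By Le Cam's two-point inequality, under one of them the algorithm selects the worse predictor with probability at least
$$\tfrac14(1-t)^{2n}\ge\tfrac14e^{-3nt}\ge\tfrac14\sqrt\delta>\delta .$$

If $M>1/\delta$, use losses $0,L^{(1)},\dots,L^{(M-1)}$, where the $L^{(j)}$ are independent copies of $L$. Let the $j$th alternative be the tilt by $-h(L^{(j)})$. Under it, predictor $j$ has perturbed risk $-\varepsilon$, and all others have nonnegative perturbed risk. By (10) and Cauchy–Schwarz, the average probability of selecting $j$ under the $j$th alternative is at most
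$$\sqrt{\frac{e^{nt}}{M-1}}\le\sqrt{\frac{M^{1/6}}{M-1}}<\frac12 .$$
So the algorithm fails with probability above $1/2$ under some alternative. ∎

### C.2 Proof of Proposition 12

Let $J=\lceil2n^{1-1/s}\rceil$, and let $X$ be uniform on $\{1,\dots,J\}$. Independently, let $Y$ take each of the values $\pm n^{1/s}$ with probability $1/(2n)$, and the value $0$ otherwise. The model consists of $f^*=0$ and the indicators $f_j=\mathbf 1_{\{j\}}$, each with excess risk $1/J$.

With probability at least $1/(2e)$, exactly one response is nonzero and it is positive. Condition on this event. Let $j$ be the covariate of that observation, and let $N$ count the observations with covariate $j$. The conditional mean of $N$ is $1+(n-1)/J\le n^{1/s}$. By Markov's inequality, $N<2n^{1/s}$ with conditional probability at least $1/2$.

In that case $\sum_iL_{f_j}(Z_i)=N-2n^{1/s}<0$. So ERM does not return $f^*$. Every generalized Bayes posterior with uniform prior gives $f_j$ more mass than $f^*$, and hence gives $f^*$ mass below $1/2$. All these excess risks are therefore at least $1/(2J)\ge n^{-(1-1/s)}/6$. ∎
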